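# Confidential Auditing of Many Groups with Bias Probes: A Zero–One Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A cross-group query, introduced by Ajarra and Basu (2026), takes one individual from each of $k$ protected groups and returns the pairwise differences of their predictions. It hides the predictions if they all agree, and otherwise reveals all of them. How often this happens depends on the coupling used to assemble the query. Suppose that any *two* groups can be coupled so that every model in a class $\mathcal H$ reveals its labels with probability at most $w$. We ask what can be achieved for all groups at once, and answer the question for every binary hypothesis class.

For an infinite class there are exactly two possibilities. Either the optimal guarantee that holds for all $k$ is $w^{1/D+o(1)}$, or, however small $w$ is, there are instances on which every possible query leaks arbitrarily many bits about the model. A combinatorial parameter $D$, the cutting dimension, decides the case and gives the exponent. A guarantee that is also uniform over the subclasses of $\mathcal H$ exists if and only if the star number of $\mathcal H$ is finite. For linear classifiers, ReLU networks and decision forests on $p\ge2$ features, the optimal guarantee is $\Theta(\min\{kw,\,w^{1/p}\})$ for all $k$ and $w$.

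## 1 Introduction

A fairness audit has to find disparities in a model whose owner wants to keep it secret. Ajarra and Basu (2026) approach this conflict by restricting what the auditor sees. A *cross-group query* (CGQ) is a tuple $\mathbf x=(x_1,\dots,x_k)$ with one individual per group. The owner of a model $h$ answers with the *bias probe*
$$f_h(\mathbf x)=\big(h(x_i)-h(x_j)\big)_{i<j}.$$
The tuples are drawn from a coupling of the group distributions. Ajarra and Basu show that the mean of the probe does not depend on the coupling, and they leave its choice to the auditor.

This choice matters for confidentiality. If $f_h(\mathbf x)=0$, the auditor learns only that the labels agree. If $f_h(\mathbf x)\ne0$, all $k$ labels can be read from the answer. A good coupling should therefore make the probe vanish for nearly fair models, and it must be chosen before the model is known. With many groups this is demanding, because one dissenting label exposes the whole tuple. Gluing together good couplings of pairs loses a factor $k-1$.

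> ***Q1:** For which hypothesis classes does confidentiality for each pair of groups imply confidentiality for any number of groups, and at what rate?*

Confidentiality is usually promised only for some of the models, such as those that satisfy a regulation. Shrinking the class weakens the pairwise assumption as well as the conclusion, so an answer to Q1 need not pass to subclasses.

> ***Q2:** For which classes does the implication hold uniformly over all subclasses?*

Finally, an auditor faces a particular model family and a particular $k$.

> ***Q3:** How much does each additional group cost for standard model classes?*

### 1.1 Related Work

**Fairness Auditing.** Yan and Zhang (2022) study active auditing with membership queries. Ajarra and Basu (2026) introduce CGQs and identity leakage, and study the query complexity of learning a probe under a fixed coupling. We use their definitions but none of their complexity bounds. Transport between groups has also been used to relate individual and group fairness (Dwork et al., 2012) and to find discriminated individuals (Black et al., 2020). We know of no earlier work that optimizes the coupling of a bias probe for confidentiality.

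**Simultaneous Couplings.** Many distributions can be coupled so that each pair is coupled nearly optimally in total variation (Kleinberg and Tardos, 2002; Angel and Spinka, 2019). Li and Anantharam (2019) study the analogue for metric costs, and Phan et al. (2026) minimize the expected number of distinct values in the tuple. Our cost is the event that some model separates *any* pair in the tuple. For this event, pairwise guarantees give only a union bound that grows with $k$.

**Cuttings and Distality.** A cutting divides space into a few simple cells, each crossed by a small fraction of a given family of sets (Clarkson, 1987; Chazelle, 1993). Chernikov, Galvin and Starchenko (2020) construct cuttings in distal structures. The closest precedent for our lower bound is the theorem of Chernikov and Starchenko (2018) that distality is equivalent to a definable strong Erdős–Hajnal property. That equivalence concerns all formulas of a structure. We need a statement for a single class, starting from an assumption about queries and losing nothing in the exponent.

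**Borrowed Techniques.** Matching mass along nested cells is a standard way to bound Wasserstein distances (see Weed and Bach, 2019). Our lower bound combines a diagonal argument with duality followed by net rounding, the pattern of Alon and Kleitman (1992). We also use low-crossing matchings (Chazelle and Welzl, 1989), the stretched grid of Bukh, Matoušek and Nivasch (2011), and the near self-duality of the star number (Hanneke, 2024).

### 1.2 Summary of contributions

- **A zero–one law with the exact exponent.** For every infinite class, the worst-case probability of revealing labels over any number of groups is either $1$ or $w^{1/D+o(1)}$, where $D$ is the cutting dimension (Theorem 3.3).

- **A lower bound against every auditor.** If every instance admits even one query with a predictable answer, then the class has small cuttings (Theorem 3.1). The resulting lower bound applies to the first query, so adaptive couplings do not avoid it.

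- **A new role for the star number.** Its finiteness is equivalent to a guarantee that is uniform over subclasses. In that case we determine the rate jointly in $k$ and $w$ (Theorem 3.4).

- **Tight bounds for standard models.** For linear classifiers, ReLU networks and forests, the rate is $\Theta(\min\{kw,w^{1/p}\})$ (Theorem 4.1). The exponent depends on the number of features and not on the size of the model.

## 2 Problem Formulation: Exposure of Cross-Group Queries

Let $\mathcal Z$ be the space of unprotected features and let $\mathcal H\subseteq\{0,1\}^{\mathcal Z}$ be nonempty. A *group* is a finitely supported distribution on $\mathcal Z$, that is, a weighted pool. A CGQ for groups $P_1,\dots,P_k$ is any $\mathbf x\in\prod_i\operatorname{supp}P_i$. The disparity of a model is $\mu(h)=\max_{i,j}(\mathbb E_{P_i}h-\mathbb E_{P_j}h)$.

A model *splits* a set if it is not constant on it. Thus $f_h(\mathbf x)\neq0$ exactly when $h$ splits $\{x_1,\dots,x_k\}$.

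**Definition 2.1 (Exposure).** Let $\Pi(P_1,\dots,P_k)$ be the set of couplings. The *exposure* of the groups is
$$W_{\mathcal H}(P_1,\dots,P_k)=\min_{\nu\in\Pi(P_1,\dots,P_k)}\ \max_{h\in\mathcal H}\ \nu(f_h\ne0).$$
The groups are *$w$-close* if $W_{\mathcal H}(P_i,P_j)\le w$ for all $i,j$. For $k\ge2$ and $0<w\le1$, let $\mathsf E_{\mathcal H}(k,w)$ be the supremum of the exposure over all families of $k$ groups that are $w$-close. Put $\mathsf E_{\mathcal H}(w)=\sup_k\mathsf E_{\mathcal H}(k,w)$.

**Remark 2.1.** Small exposure gives an audit that is both sound and confidential. Draw $m=\lceil\varepsilon^{-1}\ln(1/\delta)\rceil$ queries from an optimal $\nu$, and accept if all answers are zero. Since $\nu(f_h\neq0)\ge\mu(h)$, any model with $\mu(h)\ge\varepsilon$, inside or outside $\mathcal H$, is rejected with probability at least $1-\delta$. Every model in $\mathcal H$ gives the all-zero answers with probability at least $1-mW_{\mathcal H}$. So $\mathcal H$ is the class of models for which confidentiality is promised.

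For lower bounds we allow the auditor to choose queries freely. A *prior* is a finitely supported distribution $\pi$ on $\mathcal H$. If $\mathcal V$ is the set of models consistent with the answers so far, the *identity leakage* is $\log_2(1/\pi(\mathcal V))$. For a uniform prior this is the definition of Ajarra and Basu.

**Definition 2.2 (Unpredictability).** Let
$$\mathsf U_{\mathcal H}(w)=\sup\ \min_{\mathbf x}\Big(1-\max_y\pi\{h:f_h(\mathbf x)=y\}\Big).$$
The supremum is over all priors and all finite families of $w$-close groups, and the minimum is over their CGQs.

If $\mathsf U_{\mathcal H}(w)>1-2^{-b}$, then on some instance every query leaks more than $b$ bits, whatever the answer.

**Proposition 2.1.** *We have $\mathsf U_{\mathcal H}(w)\le\mathsf E_{\mathcal H}(w)$ and $\mathsf E_{\mathcal H}(k,w)\le(k-1)w$.*

**Proof.** Under an optimal coupling, the mean of $\pi\{h:f_h(\mathbf x)\ne0\}$ is at most $W_{\mathcal H}$. Hence some CGQ has the answer $0$ with prior probability at least $1-W_{\mathcal H}$. For the second claim, draw $X_1\sim P_1$, draw each $X_i$ given $X_1$ from an optimal coupling of $P_1$ and $P_i$, and take a union bound. ∎

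**Organization.** Section 3 treats arbitrary classes, with the lower bound first and the coupling algorithm second. Section 4 treats standard model classes. The longer proofs are in Appendices A–E, and Appendix F states the published results that we use. We drop the subscript $\mathcal H$ when it is clear.

## 3 Confidential Audits for Any Number of Groups

### 3.1 Information Complexity: The Cutting Dimension

A finite set $G$ of models partitions $\mathcal Z$ into *atoms*: two points lie in the same atom when no member of $G$ separates them. The *dual shatter function* $\Phi(t)$ is the largest number of atoms formed by at most $t$ models.

Let $V\subseteq\mathcal Z$ be finite and nonempty, let $\pi$ be a prior, and let $C\subseteq V$. We measure $C$ in two ways.

- Its *crossing probability* is $\operatorname{cr}_\pi(C)=\pi\{h:h\text{ splits }C\}$.
- Its *length* $\operatorname{len}_V(C)$ is the least $\ell\ge1$ such that, on $V$, membership in $C$ is determined by the labels of at most $\ell$ models of $\mathcal H$. The length is infinite if there is no such $\ell$.

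**Definition 3.1 (Cutting Dimension).** An *$\eta$-cutting* of $(V,\pi)$ is a family of subsets of $V$, called cells, that cover $V$ and each have crossing probability at most $\eta$. Its *cost* is the sum of the lengths of its cells. Let $N_{\mathcal H}(\eta)$ be the supremum over $(V,\pi)$ of the least cost of an $\eta$-cutting. The *cutting dimension* is
$$D(\mathcal H)=\inf_{0<\eta<1}\frac{\log N_{\mathcal H}(\eta)}{\log(1/\eta)}\in[0,\infty].$$

This is the usual exponent of a cutting lemma, except that cells must be described by models of the class and we pay for the descriptions.

A *cutting tree* of depth $J$ is a rooted tree with all leaves at depth $J$ and a cell $C_v$ at each node $v$. The root carries $V$, and the cell of an internal node is the union of the cells of its children.

**Lemma 3.1 (Refinement).**

1. *If $N(\eta)<\infty$, then every $(V,\pi)$ has cutting trees of every depth in which level $j\ge1$ is an $\eta^j$-cutting of cost at most $jN(\eta)^j$.*
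2. *As $\eta\to0$, we have $\log N(\eta)/\log(1/\eta)\to D$.*
3. *We have $N(1/(t+1))\ge\Phi(t)$. If $\mathcal H$ is infinite, then $D\ge1$.*

The proof is in Appendix A.

**Example 3.1.** Intervals on the line have $D=1$. Cutting at quantiles of the endpoints gives $O(1/\eta)$ cells, each of length one.

Their subclass of singletons has $D=\infty$. Take $|V|=n$ and let $\pi$ be uniform on the singletons of $V$. A cell of length $\ell$ has at most $\ell$ or at least $n-\ell$ points. For large $n$, every $\eta$-cutting therefore costs at least $(1-\eta)n$. So $D$ is not monotone in the class and is not bounded in terms of the VC dimension.

### 3.2 Hardness Results

**Theorem 3.1 (Predictable Queries Force Small Cuttings).** *There is an absolute constant $K$ such that, for every class $\mathcal H$, every $w\in(0,1]$ and every $\eta\in(0,1)$,*
$$\mathsf U_{\mathcal H}(w)\le\eta\quad\Longrightarrow\quad N_{\mathcal H}(\eta)\le\frac Kw\left(\frac{\log_2(8/w)}{1-\eta}\right)^{7}.$$

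No assumption on the VC dimension is needed. The idea is to create, for every set on which the answer is predictable, a group that avoids this set. No query can then be predictable. The construction can fail only if some predictable set is hard to transport mass out of. Duality turns this obstruction into a short description of a large part of the set, and these parts can be assembled into a cutting. The proof is in Appendix B.

### 3.3 Algorithm Design: TreeCouple and Upper Bounds

The algorithm below places the mass of each group on the nodes of a cutting tree. It then forms tuples from the leaves upward. We write $|\beta|$ for the total mass of a measure $\beta$.

> **Algorithm 1: TreeCouple**
>
> **Input:** a cutting tree on $V=\bigcup_i\operatorname{supp}P_i$, and for each $i$ a coupling $(X,Y_i)$ of $P_1$ and $P_i$ with $\Pr[h(X)\ne h(Y_i)]\le w$ for all $h\in\mathcal H$.
>
> 1. For each $x\in V$, fix a root-to-leaf path whose cells all contain $x$.
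> 2. Let $T_i$ be the deepest node on the path of $X$ whose cell contains $Y_i$. Let $\alpha_i$ be the law of $(T_i,Y_i)$.
> 3. For each node $v$, taking children before parents:
>    - Let $\beta_i$ be the restriction of the current $\alpha_i$ to pairs whose node lies in the subtree rooted at $v$. Put $b=\min_i|\beta_i|$.
>    - If $b>0$, emit the measure $b\bigotimes_i(\beta_i/|\beta_i|)$ and subtract $b\beta_i/|\beta_i|$ from each $\alpha_i$.
> 4. **Return** the sum of the emitted measures, keeping only the coordinates in $V$.

**Theorem 3.2 (Upper Bound).** *Let $P_1,\dots,P_k$ be $w$-close, let $V$ be the union of their supports, and put $\eta_0=1$. Suppose that for every prior $\pi$ there is a cutting tree of depth $J$ whose level $j$ is an $\eta_j$-cutting of $(V,\pi)$ of cost at most $L_j$, for $1\le j\le J$. Then*
$$W_{\mathcal H}(P_1,\dots,P_k)\le\eta_J+w\sum_{j=1}^J\eta_{j-1}L_j.$$

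The bound does not involve $k$. The proof is in Appendix C. For a finite class, a single level consisting of the atoms of $\mathcal H$ gives $\mathsf E(w)=O(w)$. For infinite classes, Theorems 3.1 and 3.2 match.

**Theorem 3.3 (Zero–One Law).** *Let $\mathcal H$ be any infinite class, with cutting dimension $D$.*

1. *If $D=\infty$, then $\mathsf U(w)=\mathsf E(w)=1$ for every $w\in(0,1]$.*
2. *If $D<\infty$, then there is $c>0$ such that, as $w\to0$,*
$$c\left(\frac{w}{\log^7(1/w)}\right)^{1/D}\le\mathsf U(w)\le\mathsf E(w)\le w^{1/D-o(1)}.$$

**Proof.** If $D=\infty$, then $N(\eta)=\infty$ for every $\eta<1$. Theorem 3.1 gives $\mathsf U(w)>\eta$ for every such $\eta$, and Proposition 2.1 completes part 1.

Let $D<\infty$. By definition, $N(\eta)\ge\eta^{-D}$ for all $\eta$. Choose $\eta$ with $\eta^{-D}=2K(2\log_2(8/w))^7/w$. For small $w$ we have $\eta\le1/2$, so the conclusion of Theorem 3.1 fails. Hence $\mathsf U(w)>\eta$, which is the lower bound.

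For the upper bound, fix $a>D\ge1$ and choose $\eta$ with $N(\eta)\le\eta^{-a}$. Let $J$ be the largest integer with $\eta^J\ge w^{1/a}$. Lemma 3.1 and Theorem 3.2 give
$$\mathsf E(w)\le\eta^J+w\sum_{j=1}^Jj\,\eta^{j-1-aj}\le\eta^{-1}(1+J^2)\,w^{1/a}.\tag{1}$$
Here $J=O(\log(1/w))$, and $a>D$ was arbitrary. ∎

A very weak property thus implies a strong one. Suppose that, for a single $w>0$, every $w$-close instance has one query whose answer can be guessed with probability $1\%$. Then, as $w\to0$, any number of $w$-close groups can be coupled so that every model answers zero on all but a polynomially small fraction of queries.

### 3.4 Subclasses and the Star Number

The *star number* $\mathfrak s$ of $\mathcal H$ (Hanneke and Yang, 2015) is the supremum of all $m$ for which there are points $x_1,\dots,x_m$ and models $h_0,\dots,h_m$ such that, for $i,j\ge1$, we have $h_i(x_j)\ne h_0(x_j)$ if and only if $i=j$. This is the star number of the model class, not the multi-star number of its probes.

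**Theorem 3.4 (Uniformity over Subclasses).** *Let $\mathcal H$ be infinite.*

1. *If $\mathfrak s<\infty$, then $D<\infty$ and $\Phi(t)=t^{D+o(1)}$. Moreover, as $w\to0$ and uniformly in $k\ge2$, both $\mathsf E_{\mathcal H}(k,w)$ and $\sup_{\mathcal G\subseteq\mathcal H}\mathsf E_{\mathcal G}(k,w)$ are equal to*
$$w^{o(1)}\min\{kw,\ w^{1/D}\}.$$
2. *Let $\mathfrak s=\infty$, $w\in(0,1]$ and $n>\lceil2/w\rceil$. Then there are a subclass $\mathcal G$ of $n$ models and groups that are $w$-close for $\mathcal G$ with the following property. For every CGQ, all but at most $2/w$ of the models in $\mathcal G$ are uniquely identified within $\mathcal G$ by their answer.*

In the second case, under the uniform prior on $\mathcal G$, any single query leaks all $\log_2n$ bits with probability tending to one as $n\to\infty$. The proof is in Appendix D.

## 4 Analysis of Standard Model Classes

The experiments of Ajarra and Basu use linear models, neural networks and random forests. We determine the worst-case exposure of these families up to constant factors.

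Let $\mathcal Z=\mathbb R^p$. A linear classifier is $\mathbb 1[a_0+\sum_ja_jx_j\ge0]$, and a stump is $\mathbb 1[x_j\ge\theta]$. A ReLU network is fully connected with biases and predicts $1$ when its output is nonnegative. A forest is a majority vote of decision trees whose tests are stumps.

**Theorem 4.1 (Exact Rates).** *Let $p\ge2$. Let $\mathcal H$ be the class of linear classifiers, of stumps, of ReLU networks with a fixed architecture, or of forests with a fixed number of trees of fixed positive depth. There are constants $c,C>0$, depending only on $\mathcal H$, such that for all $k\ge2$ and $w\in(0,1]$,*
$$c\min\{kw,\ w^{1/p}\}\le\mathsf E_{\mathcal H}(k,w)\le C\min\{kw,\ w^{1/p}\}.$$

Up to $k\approx w^{1/p-1}$, gluing pairwise couplings is optimal in the worst case, and each new group adds exposure of order $w$. Beyond that point, additional groups change the exposure by at most a constant factor. By Theorem 3.3, all four classes have $D=p$, although the VC dimension of networks and forests can be arbitrarily large. The proof is in Appendix E.

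## 5 Conclusion

Pairwise confidentiality extends to any number of groups exactly when the cutting dimension is finite, and that dimension gives the optimal exponent (**Q1**). It extends uniformly over subclasses exactly when the star number is finite (**Q2**). For standard models, the cost grows linearly in $k$ until it reaches $w^{1/p}$ (**Q3**).

Our results are information-theoretic, and we have not studied the cost of computing an optimal coupling. The proof of Theorem 3.1 may use very many groups, so the dependence on $k$ remains open for classes not covered by Theorems 3.4 and 4.1. We also do not know whether a finite cutting dimension always equals the growth exponent of $\Phi$.

# Appendix

## A Proof of the Refinement Lemma

**Part 1.** Write $N=N(\eta)$, and construct the children of a cell $C$ as follows. If $\operatorname{cr}_\pi(C)=0$, its only child is $C$. Otherwise, let $\pi_C$ be $\pi$ conditioned on splitting $C$. The children are the nonempty cells of an $\eta$-cutting of $(C,\pi_C)$ of cost at most $N$.

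A model that splits a child $C'$ also splits $C$, so $\operatorname{cr}_\pi(C')\le\eta\operatorname{cr}_\pi(C)$. Each node has at most $N$ children, so level $j$ has at most $N^j$ nodes. Also $\operatorname{len}_V(C')\le\operatorname{len}_V(C)+\operatorname{len}_C(C')$. The costs of the levels therefore satisfy $L_1\le N$ and $L_{j+1}\le NL_j+N^{j+1}$, which gives $L_j\le jN^j$.

**Part 2.** The lower limit is at least $D$ by definition. If $N(\eta)<\infty$ and $\eta^j\le\eta'<\eta^{j-1}$, then $N(\eta')\le jN(\eta)^j$ by part 1. So the upper limit is at most $\log N(\eta)/\log(1/\eta)$ for every $\eta$.

**Part 3.** Take at most $t$ models with $\Phi(t)$ atoms. Let $\pi$ be uniform on them, and let $V$ contain one point of each atom. Any subset of $V$ with two points has crossing probability at least $1/t$. Hence a $1/(t+1)$-cutting has at least $\Phi(t)$ cells.

Only finitely many functions are constant on all atoms of a finite set of models. If $\mathcal H$ is infinite, we can therefore always add a model that splits an atom. Thus $\Phi(t)\ge t+1$, and part 2 gives $D\ge1$. ∎

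## B Proof of the Lower Bound (Theorem 3.1)

Assume $\mathsf U(w)\le\eta$, and put $\Lambda=\log_2(8/w)/(1-\eta)\ge3$. All implied constants in this appendix are absolute.

Given $(V,\pi)$, call a set $R\subseteq V$ *predictable* if, for some $g\in\mathcal H$, both $R\cap g^{-1}(0)$ and $R\cap g^{-1}(1)$ have crossing probability at most $\eta$. Singletons are predictable, and so are subsets of predictable sets.

For a second prior $\rho$, define
$$\operatorname{dist}_\rho(x,y)=\rho\{h:h(x)\ne h(y)\},\qquad \phi_{R,\rho}(x)=\min_{y\in V\setminus R}\operatorname{dist}_\rho(x,y),$$
with the convention $\phi_{V,\rho}\equiv1$. Note that $0\le\phi_{R,\rho}\le\mathbb 1_R$.

**Step 1: The diagonal argument.** We claim that for every $(V,\pi)$ and every distribution $P$ on $V$, there are a predictable set $R$ and a prior $\rho$ with
$$\mathbb E_P\,\phi_{R,\rho}>w/2.\tag{2}$$

Suppose not. In particular, $V$ is not predictable. For each predictable $R$, consider the following finite game. The minimizer picks a map $\kappa:V\to V\setminus R$, the maximizer picks the restriction to $V$ of a model $h$, and the payoff is $\Pr_{X\sim P}[h(X)\ne h(\kappa(X))]$.

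Against a mixed strategy $\rho$, the best map has payoff $\mathbb E_P\phi_{R,\rho}\le w/2$. By the minimax theorem, there is a random map $\kappa_R$, independent of $X$, with
$$\Pr[h(X)\ne h(\kappa_R(X))]\le w/2\qquad\text{for all }h\in\mathcal H.$$

Let $Q_R$ be the law of $\kappa_R(X)$. Its support avoids $R$. The groups $Q_R$, one for each predictable set, are $w$-close, because any two can be coupled through the same $X$.

Since $\mathsf U(w)\le\eta$, some CGQ $\mathbf x=(x_R)_R$ for these groups has an answer of $\pi$-probability at least $1-\eta$. Let $S$ be the set of points occurring in $\mathbf x$, and let $g$ be a model giving that answer. Every model giving the same answer is constant on $S\cap g^{-1}(0)$ and on $S\cap g^{-1}(1)$. Hence $S$ is predictable, and $Q_S$ is one of the groups. The coordinate $x_S$ then lies both in $S$ and in $\operatorname{supp}Q_S\subseteq V\setminus S$. This contradiction proves (2).

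**Step 2: Bounding the number of atoms.** Suppose that $m\ge1$ models form $2^m$ atoms. Apply Step 1 with $\pi$ uniform on these models and $P$ uniform on a set $V$ containing one point of each atom.

A subset of $V$ with crossing probability at most $\eta$ has at most $2^{\eta m}$ points. So every predictable $R$ has $P(R)\le2^{1-(1-\eta)m}$. By (2), this bound exceeds $w/2$, and hence $m\le\Lambda$.

The dual class therefore has VC dimension at most $d=\lfloor\Lambda\rfloor$. By Lemma F.1,
$$\Phi(t)\le(t+1)^d\ \text{ for all }t,\qquad\Phi(t)\le(et/d)^d\ \text{ for }t\ge d.\tag{3}$$

**Step 3: A fractional cover.** Now fix an arbitrary $(V,\pi)$. There are finitely many predictable sets. A prior $\rho$ affects $\phi_{R,\rho}$ only through the distribution it induces on the finitely many restrictions of models to $V$, and it does so continuously. So the vectors $\phi_{R,\rho}$ with $R$ predictable form a compact subset of $\mathbb R^V$.

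Apply the minimax theorem to the convex hull of this set and to the distributions $P$ on $V$. By (2), there is a finitely supported distribution $\lambda$ on pairs $(R,\rho)$, with $R$ predictable, such that
$$\mathbb E_\lambda\,\phi_{R,\rho}(x)\ge w/2\qquad\text{for all }x\in V.\tag{4}$$

**Step 4: Short descriptions.** Put $J=\lceil\log_2(4/w)\rceil\le\Lambda$. Fix $1\le j\le J$ and a pair $(R,\rho)$ in the support of $\lambda$.

Consider the sets $\{h:h(x)\ne h(y)\}$ for $x,y\in V$. Their traces on $t$ models are determined by the atoms of $x$ and $y$, so there are at most $\Phi(t)^2$ traces. By (3), this family has VC dimension $O(\Lambda)$. Lemma F.2, applied to $\rho$, gives a set $G$ of at most
$$s_j=O(\Lambda\,j\,2^j)=O(\Lambda^22^j)$$
models that separates every pair $x,y\in V$ with $\operatorname{dist}_\rho(x,y)\ge2^{-j}$.

Let $C_j(R,\rho)$ be the set of $x\in V$ whose $G$-atom contains no point of $V\setminus R$. It is a subset of $R$, so it is predictable. Its length is at most $s_j$. By the choice of $G$,
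$$\phi_{R,\rho}(x)\ge2^{-j}\quad\Longrightarrow\quad x\in C_j(R,\rho).\tag{5}$$

**Step 5: Rounding the cover.** Every $\phi\in[0,1]$ satisfies
$$\phi\le2^{-J}+\sum_{j=1}^J2^{-j}\,\mathbb 1[\phi\ge2^{-j}].$$
Since $2^{-J}\le w/4$, it follows from (4) and (5) that each $x\in V$ has an index $j$ with
$$\lambda\{(R,\rho):x\in C_j(R,\rho)\}\ge\varepsilon_j,\qquad\text{where }\varepsilon_j=\frac{2^jw}{4J}.\tag{6}$$

Fix $j$ with $\varepsilon_j\le1$. As $x$ ranges over $V$, the sets in (6) form a family of subsets of $\operatorname{supp}\lambda$. Membership of $x$ in $v$ given sets $C_j(R,\rho)$ is determined by at most $vs_j$ models. If $v$ pairs are shattered, then (3) gives $2^v\le(vs_j+1)^d$. As $\log s_j=O(\Lambda)$, this forces $v=O(\Lambda^2)$.

We also have $\log(2/\varepsilon_j)=O(\Lambda)$. Lemma F.2, applied to $\lambda$, therefore gives
$$O(\Lambda^3/\varepsilon_j)=O\big(\Lambda^4/(2^jw)\big)$$
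pairs whose sets $C_j(R,\rho)$ cover every $x$ satisfying (6) for this $j$.

Taken over all $j$, these sets cover $V$. Each is predictable, so one further model divides it into two cells of crossing probability at most $\eta$ and length at most $s_j+1$. The result is an $\eta$-cutting of cost
$$\sum_{j=1}^JO\!\left(\frac{\Lambda^4}{2^jw}\cdot\Lambda^22^j\right)=O(\Lambda^7/w).\qquad∎$$

## C Proof of the Upper Bound (Theorem 3.2)

Fix a prior $\pi$ and run Algorithm 1 on its cutting tree.

**Step 1: The output is a coupling.** Let $m_i(v)$ be the probability that $T_i$ lies in the subtree rooted at $v$. Before $v$ is processed, mass has been removed from this subtree only at proper descendants of $v$. The amount removed, say $s$, is the same for every group.

Hence $b=\min_im_i(v)-s$ at node $v$, and the total mass emitted in the subtree is exactly $\min_im_i(v)$. At the root this equals $1$. So every $\alpha_i$ is used up, and the output $\nu$ has marginals $P_1,\dots,P_k$.

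**Step 2: Little mass is emitted near the root.** Let $m(v)$ be the probability that the path of $X$ passes through $v$. Cells are nested along paths. So $T_i$ lies in the subtree rooted at $v$ exactly when the path of $X$ passes through $v$ and $Y_i\in C_v$.

If the path passes through $v$ but $Y_i\notin C_v$, then one of the models describing $C_v$ separates $X$ from $Y_i$. Therefore
$$m_i(v)\ge m(v)-w\operatorname{len}_V(C_v)\qquad\text{for every }i.$$
Take the minimum over $i$ and sum over the nodes of level $j$. By Step 1, the mass emitted at depth at least $j$ is at least $1-wL_j$. In particular, the mass emitted at depth $j-1$ is at most $wL_j$.

**Step 3: Removing the prior.** A tuple emitted at $v$ has all its points in $C_v$. Consequently,
$$\mathbb E_{h\sim\pi}\,\nu(f_h\ne0)=\mathbb E_{\mathbf x\sim\nu}\operatorname{cr}_\pi(\{x_1,\dots,x_k\})\le\eta_J+w\sum_{j=1}^J\eta_{j-1}L_j.$$
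Such a coupling exists for every $\pi$. The couplings form a polytope, and $\mathcal H$ has finitely many restrictions to $V$. The minimax theorem therefore gives one coupling that satisfies the bound for every $h$. ∎

## D Proofs for Subclasses (Theorem 3.4)

We use the following observation here and in Appendix E. Suppose that the groups are supported on $V$, and that any two points of $V$ are separated by one of $M$ fixed models. Then
$$W(P_1,\dots,P_k)\ge\frac1M\Big(1-\sum_{x\in V}\min_iP_i(x)\Big).\tag{7}$$
Indeed, under any coupling all $k$ points coincide with probability at most $\sum_x\min_iP_i(x)$. Every other tuple is split by one of the $M$ models.

### D.1 Finite Star Number

**Step 1: Atoms have short descriptions.** Put $s=2\mathfrak s+2$. Consider the atom of a point $x_0$ for a finite set of models, and let $g_1,\dots,g_m$ be a minimal subset defining the same atom. By minimality, there are points $x_1,\dots,x_m$ with $g_j(x_i)\ne g_j(x_0)$ if and only if $i=j$.

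At least $m/2$ of these models give $x_0$ the same label. Use one of them as the center, and keep the others together with their points. This is a star of size at least $m/2-1$, so $m\le s$. In particular, $\Phi(t)\le(2t+1)^s$.

**Step 2: Cuttings for all subclasses.** This step is Clarkson's sampling argument. Fix a subclass $\mathcal G$, a prior $\pi$ on $\mathcal G$, and a finite set $V$. Draw $t$ models independently from $\pi$.

A choice of at most $s$ indices, with a label for each, defines a set $C\subseteq V$. There are at most $(2t+1)^s$ choices. Condition on the models at the chosen indices. If $\operatorname{cr}_\pi(C)>\eta$, the probability that none of the remaining models splits $C$ is at most $e^{-\eta(t-s)}$.

Take $t=t(\eta)=\lceil K_s\eta^{-1}\ln(2/\eta)\rceil$, with $K_s$ large enough that $(2t+1)^se^{-\eta(t-s)}<1$. By Step 1, every atom of the sample, intersected with $V$, is one of the sets $C$. No sampled model splits it. So for some sample, all these sets have crossing probability at most $\eta$. Hence
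$$N_{\mathcal G}(\eta)\le s\,\Phi(t(\eta))\qquad\text{for every }\mathcal G\subseteq\mathcal H,\tag{8}$$
where $\Phi$ is the dual shatter function of $\mathcal H$.

**Step 3: The exponent and the upper bound.** Step 1 and (8) show that $D<\infty$. Lemma 3.1 gives $\Phi(t)\le t^{D+o(1)}$. Conversely, for large $t$ put $\eta=t^{-1}\ln^2t$. Then $t(\eta)\le t$, so $\Phi(t)\ge N_{\mathcal H}(\eta)/s\ge\eta^{-D}/s$. Thus $\Phi(t)=t^{D+o(1)}$.

By (8), for each $a>D$ there is a single $\eta$ with $N_{\mathcal G}(\eta)\le\eta^{-a}$ for all subclasses. So (1) holds uniformly in $\mathcal G$. Together with Proposition 2.1, this proves the upper bound.

**Step 4: The lower bound for $k$ groups.** Fix $b>a>D$. Put $u=\min\{kw,w^{1/D}\}$, so that $w\le u\le w^{1/D}$, and let $n=2\lceil u^{-b}\rceil$. By Step 3, there is a set $V$ of $n$ points that are pairwise separated by $M=n^{1/D+o(1)}$ models. By Lemma F.3, $V$ has a perfect matching in which each model splits $O(n^{1-1/a})$ pairs.

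We assign each pair to one of the $k$ groups so that, within any group, each model splits
$$O\big(n^{1-1/a}/k+\log n\big)$$
pairs. If $k>n$, give each pair its own group. Otherwise, assign the pairs independently and uniformly. A binomial variable $Z$ satisfies $\Pr[Z\ge z]\le2^{-z}$ for $z\ge6\mathbb EZ$. The VC dimension of $\mathcal H$ is at most $\mathfrak s$, so there are at most $(n+1)^{\mathfrak s}$ restrictions to $V$. A union bound over restrictions and groups gives the required assignment.

Order the two points of each pair. Obtain $P_i$ from the uniform distribution on $V$ by moving, in every pair assigned to $i$, all the mass of the first point to the second. Couple two groups through the uniform distribution. Since $u/k\le w$ and $u^D\le w$, their exposure is
$$O\!\left(\frac{n^{-1/a}}k+\frac{\log n}n\right)\le w\cdot O\big(u^{b/a-1}+u^{b-D}\log(1/u)\big).$$
This is at most $w$ for small $w$, uniformly in $k$.

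Since $k\ge2$, the minimum $\min_iP_i(x)$ equals $0$ at first points and $1/n$ at second points. By (7),
$$\mathsf E_{\mathcal H}(k,w)\ge\frac1{2M}=u^{b/D+o(1)}\ge u\,w^{b/D-1+o(1)}.$$
Letting $b$ decrease to $D$ completes the proof of part 1. ∎

### D.2 Infinite Star Number

Take a star of size $2n$. Keep $n$ of its points $x_1,\dots,x_n$ on which the center has the same label $y$, and let $\mathcal G=\{h_1,\dots,h_n\}$ be the corresponding models. Then $h_i(x_j)\ne y$ if and only if $i=j$.

Put $t=\lceil2/w\rceil$, and take as groups the uniform distributions on all $t$-element subsets of these points. The model $h_i$ splits a pair only if the pair contains $x_i$. Under any coupling of two groups, this has probability at most $2/t\le w$.

The point set $S$ of any CGQ meets every $t$-element subset. So $S$ omits at most $t-1\le2/w$ points, and $|S|\ge2$. If $x_i\in S$, then $h_i$ splits $S$, and its answer determines its labels on $S$. No other member of $\mathcal G$ has the same label at $x_i$. ∎

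## E Proofs for Standard Model Classes (Theorem 4.1)

Implied constants in this appendix depend on the class.

**Step 1: Reduction to linear classifiers and stumps.** Suppose that $\mathcal G\subseteq\mathcal H$ and that every $h\in\mathcal H$ is a Boolean function of at most $m$ members of $\mathcal G$. A set split by $h$ is then split by one of these members, so $W_{\mathcal G}\le W_{\mathcal H}\le mW_{\mathcal G}$. Hence
$$\mathsf E_{\mathcal G}(k,w/m)\le\mathsf E_{\mathcal H}(k,w)\le m\,\mathsf E_{\mathcal G}(k,w).$$

This applies to forests, with $\mathcal G$ the stumps. It also applies to ReLU networks, with $\mathcal G$ the linear classifiers. Indeed, an affine function $a(x)$ is nonnegative exactly when $-\mathrm{ReLU}(-a(x))$ is nonnegative, so $\mathcal G\subseteq\mathcal H$. Conversely, a network can be evaluated layer by layer from a fixed list of linear tests, one for each neuron and each activation pattern of the earlier layers.

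**Step 2: Cutting trees for stumps.** Fix a prior. In each coordinate, it induces a finite measure on thresholds. An interval $[a,b)$ can be split only by thresholds in $(a,b)$. Cut it at a weighted median of these thresholds, or anywhere if they have mass zero. Each of the two parts is then split by at most half of that mass.

Start with the whole line and repeat this $j$ times in every coordinate. We obtain $2^{jp}$ boxes, each described by at most $2p$ stumps and split with probability at most $2^{-j}$. Intersecting with $V$ gives a cutting tree with $\eta_j=2^{-j}$ and $L_j=2p\,2^{jp}$.

**Step 3: Cutting trees for linear classifiers.** Fix $V$, $\pi$ and $J$, and let $\varrho$ be the constant in Lemma F.4. Choose an integer $n_0\ge\max\{|\operatorname{supp}\pi|,\varrho^J\}$.

Represent each $h\in\operatorname{supp}\pi$ by $\lceil n_0\pi(h)\rceil$ hyperplanes that avoid $V$ and divide it as $h$ does. The possible choices form a nonempty open set, so we can take all the hyperplanes in general position. Their number lies between $n_0$ and $2n_0$. Apply Lemma F.4 to them.

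Choose a small generic vector $\xi$ such that $V+\xi$ avoids the boundaries of all the simplices, and such that $x+\xi$ lies on the same side of every chosen hyperplane as $x$, for each $x\in V$. To a simplex $\Delta$, assign the cell $\{x\in V:x+\xi\in\Delta\}$.

These cells form a cutting tree, and each has length at most $p+1$. If $h$ splits a cell, then all hyperplanes representing $h$ meet the interior of its simplex. So we may take $\eta_j=2\varrho^{-j}$ and $L_j=O(\varrho^{jp})$.

**Step 4: The upper bound.** Put $\varrho=2$ in the case of stumps. In both cases, Theorem 3.2 and $p\ge2$ give
$$\mathsf E(k,w)=O\big(\varrho^{-J}+w\varrho^{J(p-1)}\big).$$
Choose $\varrho^J$ within a factor $\varrho$ of $w^{-1/p}$. The bound becomes $O(w^{1/p})$. Proposition 2.1 supplies the bound $kw$.

**Step 5: A stretched grid.** Fix an integer $r\ge2$ and put $A=2r$, $B=p+1$ and $q=2p(p+1)$. Identify $z\in\{1,\dots,r\}^p$ with the point of $\mathbb R^p$ whose coordinates are $x_j=B^{A^jz_j}$. Set $z_0=0$ and $x_0=1$.

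Partition the grid into its $r^{p-1}$ *diagonals*, the cosets modulo $r$ of the subgroup generated by $(1,\dots,1)$. Along a diagonal, each coordinate takes each value exactly once. For each $z$, choose a grid point $z'$ that differs from $z$ by $\pm1$ in the first coordinate only. Since $p\ge2$, the point $z'$ is not on the diagonal of $z$.

We claim that *a linear classifier splits $\{z,z'\}$ for at most $q$ points $z$ on any diagonal.*

Let its coefficients be $a_0,\dots,a_p$, which we may assume are not all zero. For $0\le i<j\le p$ with $a_ia_j\ne0$, put $\tau_{ij}=A^{-j}\log_B|a_i/a_j|$. Then
$$\log_B\left|\frac{a_jx_j}{a_ix_i}\right|=A^j(z_j-\tau_{ij})-A^iz_i,\qquad 0\le A^iz_i\le A^j/2.$$
If $|z_j-\tau_{ij}|\ge1$, this logarithm has the sign of $z_j-\tau_{ij}$ and absolute value at least $1$.

Call $z$ *critical* if $|z_j-\tau_{ij}|<2$ for some such pair $i<j$. A diagonal contains at most $4\binom{p+1}2=q$ critical points. If $z$ is not critical, then the same term $a_jx_j$ is largest in absolute value at $z$ and at $z'$. At both points it exceeds each of the at most $p$ other terms by a factor of at least $p+1$. All coordinates are positive, so the sum has the sign of $a_j$ at both points. This proves the claim, which also covers stumps.

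**Step 6: The lower bound.** Take two points $x,y$ separated by a model. Let $P_1=\delta_x$ and let all other groups equal $(1-w)\delta_x+w\delta_y$. This shows that $\mathsf E(k,w)\ge w$.

Now put
$$r=\left\lfloor\min\{k^{1/(p-1)},\ (2q/w)^{1/p}\}\right\rfloor.$$
If $r<2$, then $k=O(1)$ or $w=\Omega(1)$, and the bound $w$ suffices. Otherwise, put $\beta=wr^p/(2q)\le1$.

There are $r^{p-1}\le k$ diagonals. For the $i$-th diagonal, define $P_i$ as follows: draw a uniform grid point $z$ and, if it lies on this diagonal, replace it by $z'$ with probability $\beta$. Let any remaining groups be uniform on the grid.

Couple two groups through the same $z$. By Step 5, their exposure is at most $2q\beta/r^p=w$, so the groups are $w$-close.

Each grid point has mass $(1-\beta)/r^p$ in the group of its own diagonal. Any two grid points are separated by one of $p(r-1)$ stumps. By (7),
$$\mathsf E(k,w)\ge\frac{\beta}{pr}=\frac{w\,r^{p-1}}{2pq}=\Omega\big(\min\{kw,\ w^{1/p}\}\big).\qquad∎$$

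## F Auxiliary Lemmas

**Lemma F.1 (Sauer–Shelah).** *A set family of VC dimension at most $d\ge1$ has at most $(t+1)^d$ traces on any $t$ elements, and at most $(et/d)^d$ traces if $t\ge d$.*

**Lemma F.2 ($\varepsilon$-nets; Haussler and Welzl, 1987; Blumer et al., 1989).** *Consider a probability distribution on a finite set and a family of subsets of VC dimension at most $v\ge1$. For every $\varepsilon\in(0,1]$, there is a set of $O(v\varepsilon^{-1}\log(2/\varepsilon))$ elements that meets every member of the family of probability at least $\varepsilon$. The implied constant is absolute.*

**Lemma F.3 (Low-crossing matchings; Chazelle and Welzl, 1989).** *Suppose that $\Phi(t)\le Ct^a$ for all $t\ge1$, where $a>1$. Then every set of $n$ points, with $n$ even, has a perfect matching in which each model splits $O_{C,a}(n^{1-1/a})$ pairs.*

**Lemma F.4 (Hierarchical cuttings; Chazelle, 1993; see also Matoušek, 1993).** *For every $p$ there are constants $\varrho>1$ and $C$ with the following property. Given $n$ hyperplanes in general position in $\mathbb R^p$ and an integer $J\ge0$ with $\varrho^J\le n$, there are families $\Xi_0=\{\mathbb R^p\},\Xi_1,\dots,\Xi_J$ of possibly unbounded simplices, each an intersection of at most $p+1$ closed halfspaces, such that:*

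- *$\Xi_j$ has at most $C\varrho^{jp}$ members, which cover $\mathbb R^p$ and have disjoint interiors;*
- *for $j\ge1$, each member of $\Xi_j$ is contained in a member of $\Xi_{j-1}$;*
- *the interior of each member of $\Xi_j$ meets at most $n\varrho^{-j}$ of the hyperplanes.*
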